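# Total variation under perturbation of a multiplicative noise: a sharp $\sqrt{\log d}$ law near Brownian motion, and bounds for Langevin-Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare in total variation, at a fixed time, two diffusions in $\mathbb R^d$ whose diffusion coefficients differ by at most $\delta$ in Hilbert–Schmidt norm. For $dY_t=\sigma(Y_t)dW_t$, with $\sigma$ Borel, independent of time and within $\delta$ of the identity, the largest possible distance between $Y_1$ and $W_1$ is of order $\min(1,\delta\sqrt{\log 2d})$. As $d\to\infty$ it equals $2\operatorname{erf}(\frac\delta4\sqrt{\log d})+o(1)$. The answer is the same if two derivatives of $\sigma$ are also bounded by $\delta$.

The upper bound extends to reference equations with Lipschitz coefficients and a bounded elliptic noise multiplied by a non-increasing log-convex schedule, such as the Langevin-Simulated Annealing equation. It then contains $\log(1/\delta)$ and terms for the noise level and the horizon; the last two cannot be removed. Under Lipschitz, ellipticity and second moment assumptions, we also bound the error of the stochastic gradient Euler scheme, explicitly in the dimension and the noise level.

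***MSC Classification–*** 60H10, 60J60, 65C30, 62L20

## 1 Introduction

Preconditioned Langevin algorithms minimize a potential $V:\mathbb R^d\to\mathbb R$, usually for large $d$, by following the Stochastic Differential Equation (SDE)
$$dX_t=-(\sigma\sigma^\top\nabla V)(X_t)dt+a(t)^2\Upsilon(X_t)dt+a(t)\sigma(X_t)dW_t. \tag{1.1}$$
Here $a(t)$ decreases to $0$, and $\Upsilon=\frac12\operatorname{div}(\sigma\sigma^\top)$ makes $\nu_a\propto e^{-2V/a^2}$ invariant when $a$ is frozen. The process that is actually simulated never has exactly these coefficients. An error on the drift is controlled by the theorems of Girsanov and Pinsker, with no smoothness and no dependence on $d$. An error on $\sigma$ generally makes the laws of the paths singular, so that only the marginals can be compared.

Bras and Pagès identify this comparison as the main obstacle in passing from the Wasserstein convergence of (1.1) [BP21] to its convergence in total variation [BP22]. Their bounds [BP22, Propositions 3.2 and 3.3] require $\sigma\in\mathcal C_b^{2r}$ and contain the factors $a^{-(d+r)}$ and $e^{C(1+|x|^2)/a}$.

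Our objective is to find what replaces the Girsanov–Pinsker inequality for a perturbation of $\sigma$. For constant elliptic coefficients, the distance is bounded by a multiple of the Hilbert–Schmidt norm $\delta$ of the perturbation, in every dimension [DMR18]. We show that for position-dependent perturbations of Brownian motion this fails by exactly a factor $\sqrt{\log d}$, and we compute the limiting profile. The upper bound needs no regularity of the perturbed coefficient, and it is attained by very smooth ones. We then extend the upper bound to (1.1) with Lipschitz, elliptic coefficients. The noise level enters the cost of the perturbation of $\sigma$ only through $\sqrt{\log(1/a)}$, and this dependence is optimal.

The mechanism is the following. Acting on $\sigma$ at time $t$ has at most the effect, at time $1$, of a drift of energy $\delta^2dt/(1-t)$. The integral diverges logarithmically, and to exploit this the coefficient has to know the remaining time. A coefficient which depends only on the position can read the time from $|Y_t|^2/d$, with precision $d^{-1/2}$. It cannot do better, because the law of $Y_t$ is analytic in time at that scale. The available energy is therefore $\frac12\delta^2\log d$.

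Earlier comparisons of diffusions with different noises rely on regularity of both coefficients. The parametrix method uses Hölder norms [KKM17]; see [KKM26] for recent developments. The entropy bounds of [BRS16] and [RW23] involve derivatives of the difference of the diffusion matrices. Regularization methods [BCP20] [BPP22] use Malliavin calculus or density estimates. On the negative side, marginals can be singular for time-dependent coefficients [FK81] and in infinite dimension [Tol99]. To our knowledge, the dependence on the dimension had not been determined.

Several of our tools are borrowed. The conversion of a volatility error into a drift is used by Eldan, Mikulincer and Zhai [EMZ20]. Its nonlinear version is a coupling by change of measure as in [Wan11], close to the discrete framework of [AC24], and our bound for the Euler scheme is a by-product in that spirit. Lemma 4.1 is a Gaussian-weighted form of the perturbation arguments of Cordes [Cor56] and Stroock and Varadhan [SV79]. Regularity in time comes from the parameter trick of Angenent [Ang90]. The lower bounds act on many scales near the final time, as the singular examples do.

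The paper is organized in this way. Section 2 states the assumptions and the results. Section 3 treats perturbations that are switched off before the final time. Sections 4 and 5 prove the upper and lower bounds near Brownian motion. Sections 6 and 7 treat the general SDE and its Euler scheme. The Appendix contains two examples.

**Notations**

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $E:F=\operatorname{Tr}(EF^\top)$. We set
$$d_{TV}(\pi_1,\pi_2)=\sup_{|f|\le1}|\pi_1(f)-\pi_2(f)|\in[0,2],$$
and identify random vectors with their laws. The supremum may be restricted to continuous $f$, so $d_{TV}$ is lower semicontinuous for weak convergence. We denote by $g_t$ the density of $\mathcal N(0,tI)$ and by $P_t$ the convolution with $g_t$. We set
$$\Psi(\theta):=d_{TV}(\mathcal N(\theta,1),\mathcal N(0,1))=2\operatorname{erf}(\theta/\sqrt8).$$
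The positive constants $C,c$ may vary between occurrences and never depend on $d$.

## 2 Assumptions and main results

### 2.1 Assumptions

We first consider the Brownian case, that is, weak solutions on $\mathbb R^+$ of
$$Y_0=0,\qquad dY_t=\sigma(Y_t)dW_t,\qquad \sigma:\mathbb R^d\to\mathcal M_d(\mathbb R)\text{ Borel},\qquad \sup_x\|\sigma(x)-I\|_{HS}\le\delta. \tag{2.1}$$
Let $D(d,\delta)$ be the supremum of $d_{TV}(Y_1,W_1)$ over all such $\sigma$ and $Y$. By scaling, another time or starting point gives the same number. Let $D^{\rm sm}(d,\delta)$ be the same supremum, restricted to $\sigma\in\mathcal C^\infty$ such that
$$\|\partial_v\sigma(x)\|_{HS}\le\delta,\qquad \|\partial_v^2\sigma(x)\|_{HS}\le\delta\qquad\text{for all }x\text{ and all unit vectors }v.$$

In the general case, the reference process solves
$$dX_t=b(t,X_t)dt+a(t)\sigma(X_t)dW_t, \tag{2.2}$$
with $b$ continuous. We assume that
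$$a\text{ is }\mathcal C^2,\text{ positive and non-increasing, and }\log a\text{ is convex}. \tag{$\mathcal H_a$}$$
This covers constant schedules and $a(t)=A/\sqrt{\log(t+e)}$. We also assume that for all $t,x,y$,
$$\|\sigma(x)\|\le\Lambda,\qquad\|\sigma(x)^{-1}\|\le\Lambda, \tag{$\mathcal H_\sigma$}$$
$$|b(t,x)-b(t,y)|\le L|x-y|,\qquad a(0)^2\|\sigma(x)-\sigma(y)\|_{HS}^2\le L|x-y|^2. \tag{$\mathcal H_L$}$$
Let $K\ge0$ be such that
$$2\langle b(t,x)-b(t,y),x-y\rangle+2a(t)^2\|\sigma(x)-\sigma(y)\|_{HS}^2\le K|x-y|^2. \tag{2.3}$$
The value $K=4L$ always works. One can take $K=0$ if $\sigma$ is constant and $b=-\nabla V$ with $V$ convex.

Finally, let $(\gamma_k)$ be positive steps with $\gamma_{k+1}\le\gamma_k\le2\gamma_{k+1}$, and let $\Gamma_k=\gamma_1+\dots+\gamma_k$. Let $(\zeta_k)$ be i.i.d. measurable centred random fields, independent of $W$. The Euler scheme of [BP22] starts from a fixed point and reads
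$$\bar Y_{k+1}=\bar Y_k+\gamma_{k+1}\big(b(\Gamma_k,\bar Y_k)+\zeta_{k+1}(\bar Y_k)\big)+a(\Gamma_k)\sigma(\bar Y_k)(W_{\Gamma_{k+1}}-W_{\Gamma_k}).$$
For the scheme only, we assume that for some $M$ and all $s,t,x,k$,
$$|b(t,x)-b(s,x)|^2\le Md\,|t-s|^2,\qquad \mathbb E|b(\Gamma_k,\bar Y_k)|^2+\mathbb E|\zeta_{k+1}(\bar Y_k)|^2\le Md. \tag{$\mathcal H_M$}$$

### 2.2 Main results

**Theorem 2.1.**

*(a) There are universal constants $c,C$ such that for all $d\ge1$ and $\delta>0$,*
$$c\min\big(1,\delta\sqrt{\log 2d}\big)\le D^{\rm sm}(d,\delta)\le D(d,\delta)\le C\min\big(1,\delta\sqrt{\log 2d}\big).$$

*(b) As $d\to\infty$, uniformly in $\delta>0$, both $D(d,\delta)$ and $D^{\rm sm}(d,\delta)$ are equal to*
$$2\operatorname{erf}\Big(\frac{\delta}{4}\sqrt{\log d}\Big)+o(1).$$

**Theorem 2.2.**

*(a) Assume $(\mathcal H_a)$, $(\mathcal H_\sigma)$ and $(\mathcal H_L)$. Let $X_0=Y_0=x$ and*
$$dY_t=\beta_tdt+a(t)\tilde\sigma(Y_t)dW_t,\qquad t\le T, \tag{2.4}$$
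*where $\beta$ is progressively measurable, $\tilde\sigma$ is Borel and $\sup_x\|\tilde\sigma(x)-\sigma(x)\|_{HS}\le\delta$ with $\delta>0$. Set*
$$\varrho=\frac{a(0)}{a(T)},\qquad B=\frac1{a(T)^2}\sup_{s,t\le T}\mathbb E\big[|\beta_t|^2+|b(t,Y_s)|^2\big].$$
*If $B<\infty$ then, with $C$ depending only on $\Lambda$,*
$$d_{TV}(X_T,Y_T)\le C\Big(\int_0^T\frac{\mathbb E|\beta_t-b(t,Y_t)|^2}{a(t)^2}dt\Big)^{1/2}+C\delta\sqrt{KT+\log\Big(2d\varrho+\frac{T(B+L)}{\delta^3}\Big)}. \tag{2.5}$$

*In (b) and (c), $\sigma=I$, $x=0$, $\beta_t=b(Y_t)$, $a$ is constant and $c>0$ is universal.*

*(b) Let $d=2$, $T=1$ and $b\equiv(0,1)$. For every small enough $a$, there is $\tilde\sigma$ with $\delta=(\log(1/a))^{-1/2}$ and $d_{TV}(X_1,Y_1)\ge c$.*

*(c) Let $d=1$, $a=1$ and $b(x)=\cos x$. For every large enough $T$, there is $\tilde\sigma$ with $\delta=T^{-1/2}$ and $d_{TV}(X_T,Y_T)\ge c$.*

In (b) and (c), the right-hand side of (2.5) tends to $0$ for any $\delta$ of smaller order. Thus (2.5) gives the right threshold for $\delta$ in each of the parameters $d$, $a$ and $T$. We do not claim that the factor $\delta^{-3}$ inside the logarithm is needed.

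**Theorem 2.3.** *Let $a(t)=A/\sqrt{\log(t+e)}$ and assume $(\mathcal H_\sigma)$, $(\mathcal H_L)$ and $(\mathcal H_M)$. Let $X^{(p)}$ solve (2.2) from $\bar Y_p$ at time $\Gamma_p$. For $n>p\ge0$,*
$$d_{TV}\big(\bar Y_n,X^{(p)}_{\Gamma_n}\big)^2\le Cd\sum_{k=p+1}^n\frac{\gamma_k^2}{a(\Gamma_k)^2}\Big(1+\frac1{\Gamma_n-\Gamma_{k-1}}\Big), \tag{2.6}$$
*where $C$ depends only on $\Lambda,L,M,A,\gamma_1$. If $\gamma_k=\gamma_1k^{-\eta}$ with $\eta\in(1/2,1]$, then for $p\ge2$, with $C$ depending also on $\eta$,*
$$\sup_{n>p}d_{TV}\big(\bar Y_n,X^{(p)}_{\Gamma_n}\big)\le C\sqrt d\;p^{1/2-\eta}\log p. \tag{2.7}$$

**Remark 2.4.**

- Suppose that $d_{TV}(X_t,\nu_{a(t)})\to0$ from every starting time and point. Letting $n$ and then $p$ tend to infinity in (2.7) gives $d_{TV}(\bar Y_n,\nu_{a(\Gamma_n)})\to0$. This uses none of the additional derivatives and moments of [BP22, Theorem 2.1(b)], but it does not by itself give a rate.
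- Let $\sigma=I$, $b=-\nabla V$ and $\beta_t=b(Y_t)$, where $V$ is convex with an $L$-Lipschitz gradient and a minimizer $x^\star$. Then $K=0$, and $\mathbb E|Y_t-x^\star|^2\le|x-x^\star|^2+4da(0)^2t$ for $\delta\le1$. For constant or logarithmic schedules, (2.5) thus grows only like $\sqrt{\log T}$. For instance, a noise coefficient $(a^2I+\gamma\Sigma)^{1/2}$, with $a,\gamma$ constant and $\Sigma$ a Borel covariance of the gradient noise, is covered with $\delta=\gamma\sup\|\Sigma\|_{HS}/(2a^2)$.
- In Theorem 2.1, $\sigma$ cannot be allowed to depend arbitrarily on time, even for $d=1$. See the end of Appendix A.1.

### 2.3 Auxiliary processes and standard facts

Given a process $Y$ and $S<T$, the *switched process* $Y^S$ is equal to $Y$ on $[0,S]$ and solves (2.2) on $[S,T]$. We also define
$$\mathcal G_{S,T}(y):=\mathcal N\Big(y,\ \sigma\sigma^\top(y)\int_S^Ta(t)^2dt\Big).$$
We use the following facts.

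- **(F1)** If $R$ is invertible, Pinsker's inequality gives (see also [DMR18])
$$d_{TV}\big(\mathcal N(m,RR^\top),\mathcal N(m',R'R'^\top)\big)\le C\|R^{-1}\|\big(|m-m'|+\|R-R'\|_{HS}\big).$$

- **(F2)** Let $u$ be progressively measurable, with $\mathcal A:=\int_0^T|u_t|^2dt\le\theta^2$ almost surely. The Girsanov probability $\mathbb Q$, under which $W+\int_0^\cdot u$ is a Brownian motion, satisfies
$$d_{TV}(\mathbb P,\mathbb Q)\le\min\big((\mathbb E\mathcal A)^{1/2},\Psi(\theta)\big).$$
The first bound is Pinsker's inequality. For the second, the density is a geometric Brownian motion stopped before time $\theta^2$, and $x\mapsto|x-1|$ is convex. By stopping, if only $\mathbb E\mathcal A<\infty$, driving an SDE with Lipschitz coefficients by $W+\int_0^\cdot u$ instead of $W$ changes the law of its solution by at most $(\mathbb E\mathcal A)^{1/2}$.

- **(F3)** A driftless SDE with a bounded, Borel, uniformly elliptic coefficient has a measurable family of weak solutions indexed by the starting point [Kry73]. Hence a solution up to a stopping time can be continued for all times [SV79, Section 6.1].

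Conditioning is always done with regular conditional probabilities.

## 3 Bounds in total variation for the switched process

### 3.1 The Brownian case

**Lemma 3.1.** *Let $Y$ satisfy (2.1), let $0<S<t\le1$ and $\theta^2=\delta^2\log\frac1{t-S}$. For every $\eta>0$,*
$$d_{TV}(Y_S+W_t-W_S,\,W_t)\le\min\Big(\theta,\ \Psi\big(\theta\sqrt{1+\eta}\big)+\frac{4\delta}{\eta\theta}\Big).$$

*Proof.* Let $\Delta_s=\sigma(Y_s)-I$ and $u_r=\int_0^{r\wedge S}(t-s)^{-1}\Delta_sdW_s$. By the stochastic Fubini theorem,
$$Y_S+W_t-W_S=W_t+\int_0^tu_rdr.$$
Itô's formula for $(t-r)|u_r|^2$ gives
$$\mathcal A:=\int_0^t|u_r|^2dr=\int_0^S\frac{\|\Delta_s\|_{HS}^2}{t-s}ds+2N\le\theta^2+2N,\qquad N:=\int_0^S\langle u_s,\Delta_sdW_s\rangle .$$
Thus $\mathbb E\mathcal A\le\theta^2$, and (F2) gives the first bound.

Moreover $\mathbb EN^2\le\delta^2\theta^2$, so $\mathbb P(\mathcal A>(1+\eta)\theta^2)\le2\delta/(\eta\theta)$. We set $u$ to zero once its energy reaches $(1+\eta)\theta^2$ and apply (F2) again. ∎

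### 3.2 The general case

**Proposition 3.2.** *Assume $(\mathcal H_a)$, $(\mathcal H_\sigma)$ and $(\mathcal H_L)$. Let $S<T$ and, for $t\le S$,*
$$Y_t=X_0+\int_0^t\beta_sds+\int_0^ta(s)\Sigma_sdW_s+\sum_{t_j\le t}J_j,$$
*where $X_0,\beta,\Sigma,J_j$ are square integrable, the finitely many $t_j\in[0,S]$ are deterministic, and each $J_j$ is centred given the strict past of $t_j$. Let*
$$w(t)=K+\frac{2|a'(t)|}{a(t)}+\frac2{T-t}.$$
*Then*
$$d_{TV}(X_T,Y_T^S)^2\le8\Lambda^2\,\mathbb E\bigg[\int_0^S\Big(\frac{|\beta_t-b(t,Y_t)|^2}{a(t)^2}+w(t)\|\Sigma_t-\sigma(Y_t)\|_{HS}^2\Big)dt+\sum_j\frac{w(t_j)|J_j|^2}{a(t_j)^2}\bigg].$$

*Proof.* On $[0,T)$, let $Z_0=X_0$ and
$$dZ_t=(b(t,Z_t)+v_t)dt+a(t)\sigma(Z_t)dW_t,\qquad v_t=\mathbf 1_{t\le S}\big(\beta_t-b(t,Y_t)\big)+w(t)(Y_t^S-Z_t).$$
Let $m(t)=a(t)^{-2}\mathbb E|Y_t^S-Z_t|^2$. By Itô's formula and (2.3),
$$dm\le\big(K+2|a'|/a-2w\big)m\,dt+d\pi\le-wm\,dt+d\pi,$$
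where
$$d\pi=2\,\mathbf 1_{t\le S}\,\mathbb E\|\Sigma_t-\sigma(Y_t)\|_{HS}^2dt+\sum_ja(t_j)^{-2}\,\mathbb E|J_j|^2\,\delta_{t_j}(dt).$$
Since $|a'|/a$ is non-increasing, $w'\le2/(T-t)^2\le w^2/2$. Hence $d(wm)\le-\frac12w^2m\,dt+w\,d\pi$, so that for $t<T$,
$$w(t)m(t)+\frac12\int_0^tw^2m\le\int w\,d\pi. \tag{3.1}$$
In particular $v\in L^2(\Omega\times[0,T])$, and $Z$ extends to time $T$. As $w(t)\to\infty$, we get $Z_T=Y_T^S$.

Finally, $Z$ solves (2.2) driven by $W+\int_0^\cdot u$, where $u=(a\sigma(Z))^{-1}v$. We conclude by (F2) and (3.1). ∎

## 4 Upper bounds near Brownian motion

The bounds of Section 3 diverge as $S$ approaches the final time. This section shows where they may be cut off.

### 4.1 Preliminary lemmas

Let $\mu(dt,dx)=g_t(x)dt\,dx$, a probability on $(0,1)\times\mathbb R^d$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. For matrix-valued functions we use the Hilbert–Schmidt norm. For $f\in\mathcal C_c^\infty((0,1)\times\mathbb R^d)$, set
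$$Uf(t,\cdot)=\int_t^1P_{r-t}f(r,\cdot)\,dr,\qquad \mathcal Kf=\tfrac12\nabla^2Uf.$$

**Lemma 4.1.** *The operator $\mathcal K$ extends to $L^2(\mu)$ with norm at most $\sqrt2$.*

*Let $N$ be a continuous martingale with $N_0=0$ and $d\langle N\rangle_t=(I+E_t)dt$, where $\|E_t\|_{HS}\le\kappa\le1/2$. Then the measure $\mathbb P(N_t\in dx)dt$ has a density $\rho$ with respect to $\mu$, and $\|\rho-1\|_\mu\le5\kappa$. If $E_t=E(N_t)$ with $E$ Borel and bounded, then*
$$\rho=1+\mathcal K^*(\rho E). \tag{4.1}$$

*Proof.* • Let $(h_\alpha)$ be the orthonormal Hermite polynomials, and write $f(t,x)=\sum_\alpha f_\alpha(t)h_\alpha(x/\sqrt t)$, with $f_\alpha=0$ on $[1,\infty)$. Let $n=|\alpha|$. Since $P_{r-t}$ maps $h_\alpha(\cdot/\sqrt r)$ to $(t/r)^{n/2}h_\alpha(\cdot/\sqrt t)$, the coefficients $u_\alpha$ of $Uf$ satisfy
$$\frac{u_\alpha(t)}t=\int_1^\infty s^{-n/2}f_\alpha(st)\,ds.$$
For $n\ge2$, Minkowski's inequality bounds the $L^2(0,1)$ norm of this function by $\frac2{n-1}\|f_\alpha\|_{L^2}$. Therefore
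$$\|\mathcal Kf\|_\mu^2=\sum_{|\alpha|\ge2}\frac{n(n-1)}4\int_0^1\frac{u_\alpha(t)^2}{t^2}dt\le\sum_{|\alpha|\ge2}\frac n{n-1}\|f_\alpha\|_{L^2}^2\le2\|f\|_\mu^2.$$

• Itô's formula for $Uf(t,N_t)$ gives
$$\mathbb E\int_0^1f(t,N_t)dt=\int f\,d\mu+\mathbb E\int_0^1E_t:\mathcal Kf(t,N_t)\,dt. \tag{4.2}$$
If $\rho$ is known to exist in $L^2(\mu)$, then (4.2) yields $\|\rho-1\|_\mu\le\sqrt2\kappa\|\rho\|_\mu$. Hence $\|\rho-1\|_\mu\le5\kappa$.

• In general, let $N^\varepsilon_t=W'_{t\wedge\varepsilon}+N_{(t-\varepsilon)_+}$, with $W'$ an independent Brownian motion. This martingale satisfies the same assumption. Its density $p_t$ is $g_t$ for $t\le\varepsilon$. For $t>\varepsilon$, we use
$$g_\varepsilon(x-y)\le(2\pi\varepsilon)^{-d/2}e^{\varepsilon|\xi|^2/2-\langle\xi,x-y\rangle},\qquad\mathbb Ee^{\langle\xi,N_s\rangle}\le e^{3s|\xi|^2/4},$$
with $\xi=2x/(3t)$, and obtain $p_t(x)\le(2\pi\varepsilon)^{-d/2}e^{-|x|^2/(3t)}$. Thus $p_t/g_t\in L^2(\mu)$, and the previous point gives
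$$\Big|\mathbb E\int_0^1f(t,N_t^\varepsilon)dt-\int f\,d\mu\Big|\le5\kappa\|f\|_\mu.$$
We let $\varepsilon\to0$ and apply the Riesz representation theorem. Then (4.1) is a restatement of (4.2). ∎

The next lemma is the only place where we use that $\sigma$ does not depend on time.

**Lemma 4.2.** *Let $Y$ satisfy (2.1) with $\delta\le1/9$. Let $f$ be continuous with $|f|\le1$, and let $\varphi(t)=\mathbb Ef(Y_t)-\mathbb Ef(W_t)$. Then $\varphi$ is smooth on $[1/2,1]$, and for every $k\ge1$,*
$$\|\varphi^{(k)}\|_{L^2(1/2,1)}\le C_k\,\delta\,d^{k/2},$$
*where $C_k$ depends only on $k$.*

*Proof.* Let $E=\sigma\sigma^\top-I$, so that $\|E\|_{HS}\le3\delta$. For complex $z$ with $|z-1|\le1/(8\sqrt d)$, set
$$E_z=zE+(z-1)I,\qquad E_z^0=(z-1)I.$$
Both have Hilbert–Schmidt norm at most $1/2$. Viewing them as multiplication operators, the Neumann series
$$\rho_z=(1-\mathcal K^*E_z)^{-1}1,\qquad\rho_z^0=(1-\mathcal K^*E_z^0)^{-1}1$$
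define holomorphic functions with values in $L^2(\mu)$. The resolvent identity gives $\|\rho_z-\rho_z^0\|_\mu\le C\delta$.

For real $z$, the martingale $N_t=Y_{zt}$ has bracket $(I+E_z(N_t))dt$. By (4.1), its density in Lemma 4.1 is $\rho_z$. Likewise, that of $(W_{zt})$ is $\rho^0_z$. Hence, for almost every $t$,
$$\varphi(zt)=\int f(x)(\rho_z-\rho_z^0)(t,x)g_t(x)dx.$$
So $z\mapsto\varphi(z\,\cdot)\in L^2(0,1)$ extends holomorphically to the disc, with norm at most $C\delta$. Its $k$-th derivative at $z=1$ is the distribution $t^k\varphi^{(k)}(t)$. Cauchy's estimates give the bound. Since $\varphi$ is continuous, it coincides with its smooth representative. ∎

### 4.2 Proof of the upper bounds in Theorem 2.1

Since $D\le2$, we may assume $\delta\le1/9$. Let $f$ and $\varphi$ be as in Lemma 4.2. Let $\tau\le1/2$ and $S=1-\tau$.

Given the past up to time $S$, Lemma 4.1 applies to $\tau^{-1/2}(Y_{S+\tau v}-Y_S)$, $v\in[0,1]$, with $\kappa=3\delta$. Comparing $\varphi(1)$ with the average of $\varphi$ on $[S,1]$, we get
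$$|\varphi(1)|\le\operatorname*{osc}_{[S,1]}\varphi+15\delta+\int_0^1d_{TV}\big(Y_S+W_{S+\tau v}-W_S,\ W_{S+\tau v}\big)dv. \tag{4.3}$$
Lemma 3.1 applies to the integrand with $\theta_v^2=\delta^2\log\frac1{\tau v}$.

• For (a), take $\tau=1/(2d)$. By Lemma 4.2 with $k=1$, the oscillation is at most $C\delta$. The integral is at most $\int_0^1\theta_vdv\le\delta\sqrt{1+\log2d}$. Hence $D(d,\delta)\le C\delta\sqrt{\log2d}$.

• For (b), let $\delta=\xi/\sqrt{\log d}$ with $\xi>0$ fixed. Fix $\eta\in(0,1)$ and an integer $k>1/\eta$. Set
$$h=d^{-1/2-\eta},\qquad\tau=d^{-1/2-2\eta}.$$
By Lemma 4.2, the difference on $[1-h,1]$ between $\varphi$ and its Taylor polynomial of degree $k-1$ at $1$ is at most
$$C_kd^{k/2}h^{k-1/2}=C_kd^{1/4+\eta/2-k\eta}\longrightarrow0.$$
As $|\varphi|\le2$, this polynomial is eventually bounded by $3$ on $[1-h,1]$. Its derivative is then bounded there by $C_k/h$. Since $\tau/h\to0$, the oscillation in (4.3) tends to $0$, uniformly in $\sigma$, $Y$ and $f$.

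For each $v$, we have $\theta_v^2\to\xi^2(\frac12+2\eta)$ and $\delta/\theta_v\to0$. We use the second bound of Lemma 3.1 and dominated convergence, and then let $\eta\to0$. This gives
$$\limsup_{d\to\infty}D\big(d,\xi/\sqrt{\log d}\big)\le\Psi(\xi/\sqrt2)=2\operatorname{erf}(\xi/4). \tag{4.4}$$
∎

## 5 Lower bounds near Brownian motion

Half of the coordinates will serve as a clock. Each other coordinate is perturbed at its own frequency, when the clock shows that the remaining time matches this frequency.

Fix $\eta\in(0,1/4)$ and a non-negative $\psi\in\mathcal C_c^\infty((0,\infty))$, extended by zero, such that
$$\int_0^\infty\psi(u)^2\frac{du}u=1,\qquad I_\psi:=\int_0^\infty e^{-u}\psi(u)du\in\Big[\frac{1-\eta}2,\frac12\Big].$$
Such a function is obtained by approximating $2ue^{-u}$. In this section constants may depend on $\eta$ and $\psi$. Let $n=\lfloor d/2\rfloor$ and, for $1\le j\le n$,
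$$\ell=(\tfrac12-2\eta)\log d,\qquad\lambda_j=d^\eta e^{j\ell/n}\in[d^\eta,d^{1/2-\eta}],\qquad\omega_j=\sqrt{2\lambda_j}.$$
For a parameter $\delta'>0$, set $\alpha=\delta'\sqrt{2\ell/n}$ and
$$r(x)=1-\frac1{d-n}\sum_{j>n}x_j^2,\qquad e_j(x)=\alpha\,\psi(\lambda_jr(x))\cos(\omega_jx_j).$$
Let $e=(e_1,\dots,e_n,0,\dots,0)$, and let $Y^\circ$ solve $dY^\circ_t=(I-\operatorname{diag}e(Y_t^\circ))dW_t$ from $0$. Finally, define
$$F(x)=\sqrt{2/n}\sum_{j\le n}\cos(\omega_jx_j),\qquad\theta=I_\psi\,\alpha\sqrt{2n}=2I_\psi\,\delta'\sqrt\ell.$$

### 5.1 Preliminary lemmas

**Lemma 5.1.** *As $d\to\infty$, uniformly in $r\in\mathbb R$, $x$, $\delta'$ and unit vectors $v$,*
$$\frac\ell n\sum_{j\le n}\psi(\lambda_jr)^2\le1+o(1),\qquad|e(x)|^2\le(2+o(1))\delta'^2,\qquad|\partial_ve(x)|+|\partial_v^2e(x)|=o(\delta').$$

*Proof.* For $r>0$, the first expression is part of a Riemann sum of mesh $\ell/n$ for $\int_{\mathbb R}\psi(e^s)^2ds=1$. The second bound follows from the first.

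On the support of $e$ we have $r\ge0$, hence $|\nabla r|\le C/\sqrt d$. Also $\|\nabla^2r\|\le C/d$. Therefore
$$|\partial_ve_j|\le C\alpha\big(\omega_j|v_j|+\lambda_j/\sqrt d\big),\qquad|\partial_v^2e_j|\le C\alpha\big(\lambda_jv_j^2+\lambda_j^2/d\big).$$
Both vectors have norm at most $C\alpha d^{1/2-\eta}\le C\delta'd^{-\eta}\sqrt{\log d}$. ∎

Let $y_t=\int_0^ts_udw_u$ be a real Brownian integral with $s$ bounded, and let $\lambda=\omega^2/2$. Itô's formula gives
$$\mathbb E\cos(\omega y_t)-e^{-\lambda t}=-\int_0^t\lambda e^{-\lambda(t-u)}\,\mathbb E\big[(s_u^2-1)\cos(\omega y_u)\big]du. \tag{5.1}$$
In particular, for every $\omega$,
$$|\mathbb E\cos(\omega y_t)-e^{-\lambda t}|\le\sup|s^2-1|. \tag{5.2}$$

**Lemma 5.2.** *Fix $s\in\mathbb R$ and $\theta_0>0$. As $d\to\infty$, we have $\mathbb Ee^{\mathrm isF(W_1)}\to e^{-s^2/2}$ and, uniformly in $\theta\le\theta_0$,*
$$\mathbb Ee^{\mathrm isF(Y_1^\circ)}=\mathbb Ee^{\mathrm isF(W_1)}\big(e^{\mathrm is\theta}+o(\theta)\big).$$

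*Proof.* Note that $\alpha=O(\theta/\sqrt d)$.

• The last $d-n$ coordinates of $Y^\circ$ are those of $W$. Let $r_t=r(Y_t^\circ)$ and $\Delta=\sup_{t\le1}|r_t-(1-t)|$. Doob's inequality gives $\mathbb E\Delta^2\le C/d$. Let $\hat{\mathbb E}$ be the expectation given these coordinates. Under $\hat{\mathbb E}$, the first $n$ coordinates $y^1,\dots,y^n$ of $Y^\circ$ are independent.

• Let $m_j=\hat{\mathbb E}\cos(\omega_jy_1^j)-e^{-\lambda_j}$. By (5.1) and $(1-e_j)^2-1=-2e_j+O(\alpha^2)$,
$$m_j=\alpha\int_0^1\lambda_je^{-\lambda_j(1-t)}\psi(\lambda_jr_t)\big(1+\hat{\mathbb E}\cos(2\omega_jy_t^j)\big)dt+O(\alpha^2).$$
By (5.2),
$$\hat{\mathbb E}\cos(2\omega_jy^j_t)=e^{-4\lambda_jt}+O(\alpha). \tag{5.3}$$
Moreover $|\psi(\lambda_jr_t)-\psi(\lambda_j(1-t))|\le C\min(1,\lambda_j\Delta)$. Thus, uniformly in $j$,
$$m_j=\alpha\big(I_\psi+O(\epsilon)\big),\qquad\epsilon:=\alpha+e^{-d^\eta}+\min(1,d^{1/2-\eta}\Delta).$$
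The variable $\epsilon$ is bounded, and $\mathbb E\epsilon\to0$.

• Let $s'=s\sqrt{2/n}$. The function $e^{\mathrm is'\cos x}-1-\mathrm is'\cos x$ is a cosine series whose coefficients have absolute sum $O(1/n)$. Set
$$\phi_j=\hat{\mathbb E}e^{\mathrm is'\cos(\omega_jy_1^j)},\qquad\phi_j^0=\mathbb Ee^{\mathrm is'\cos(\omega_jW_1^j)}.$$
Applying (5.2) term by term gives $\phi_j-\phi_j^0=\mathrm is'm_j+O(\alpha/n)$. A direct expansion gives $\phi_j^0=1-s^2/(2n)+o(1/n)$, uniformly in $j$, which proves the first claim. It follows that
$$\prod_{j\le n}\frac{\phi_j}{\phi_j^0}=\exp\Big(\mathrm is'\sum_jm_j+O(\alpha)\Big)=\exp\big(\mathrm is\theta+O(\theta\epsilon+\alpha)\big).$$
Taking expectations proves the second claim. ∎

### 5.2 Proof of the lower bounds in Theorem 2.1

• For (a), take $\eta=1/8$ and $\delta'=\min(\delta/2,\ell^{-1/2})$, so that $\theta\le1$. By Lemma 5.1, $I-\operatorname{diag}e$ is admissible for $D^{\rm sm}(d,\delta)$ when $d$ is large. By Lemma 5.2 with $s=1$, there is a universal $d_0$ such that for $d\ge d_0$,
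$$D^{\rm sm}(d,\delta)\ge\big|\mathbb Ee^{\mathrm iF(Y_1^\circ)}-\mathbb Ee^{\mathrm iF(W_1)}\big|\ge c\theta\ge c\min(1,\delta\sqrt{\log2d}).$$
For $d<d_0$, the constant matrix $\operatorname{diag}(1+\min(\delta,1),1,\dots,1)$ suffices.

• For (b), let $\delta=\xi/\sqrt{\log d}$ with $\xi>0$ fixed, and take $\delta'=(1-\eta)\delta$. Now $|e|$ may exceed $\delta$, so we truncate. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1-\eta]$ and to $0$ on $[1,\infty)$. Set
$$q=|e|^2/\delta^2,\qquad\sigma=I-\chi(q)\operatorname{diag}e.$$
Then $\|\sigma-I\|_{HS}\le\delta$. The first two derivatives of $y\mapsto\chi(|y|^2)y$ are bounded independently of $d$. By Lemma 5.1, $\sigma$ is therefore admissible for $D^{\rm sm}(d,\delta)$ for large $d$, and $q$ is $1$-Lipschitz.

We claim that
$$\mathbb P\big(\sup_{t\le1}q(Y_t^\circ)\ge1-\eta\big)\longrightarrow0. \tag{5.4}$$
On $\{\Delta\le1/4\}$ and for large $d$, $q(Y_t^\circ)$ vanishes for $t\le1/2$. For $t\ge1/2$, Lemma 5.1 gives
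$$q(Y_t^\circ)\le(1-\eta)^2\big(1+o(1)+R_t\big),\qquad R_t:=\frac\ell n\sum_{j\le n}\psi(\lambda_jr_t)^2\cos(2\omega_jy_t^j).$$
By (5.3), $\hat{\mathbb E}R_t=o(1)$ uniformly. Hoeffding's inequality then gives $\mathbb P(R_t>\varepsilon)\le e^{-c\varepsilon^2n/\ell^2}$ for fixed $\varepsilon>0$ and large $d$. We take a union bound over a grid of $[1/2,1]$ of mesh about $d^{-3}$.

By the Burkholder inequality of order four, the probability that $Y^\circ$ moves by more than $\varepsilon$ within some interval of the grid is at most $C\varepsilon^{-4}d^3(d\cdot d^{-3})^2$, which tends to $0$. Taking $\varepsilon$ small in terms of $\eta$ proves (5.4).

By (5.4) and pathwise uniqueness, the solution $Y$ associated with $\sigma$ coincides with $Y^\circ$ on $[0,1]$ with probability tending to $1$. Here
$$\theta=2I_\psi(1-\eta)\xi\sqrt{1/2-2\eta}$$
does not depend on $d$. By Lemma 5.2, $F(Y_1)$ converges in law to $\mathcal N(\theta,1)$ and $F(W_1)$ to $\mathcal N(0,1)$. We use lower semicontinuity and then let $\eta\to0$:
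$$\liminf_{d\to\infty}D^{\rm sm}\big(d,\xi/\sqrt{\log d}\big)\ge\Psi(\xi/\sqrt2). \tag{5.5}$$

• **Conclusion.** By (4.4) and (5.5), both $D$ and $D^{\rm sm}$ converge to $2\operatorname{erf}(\xi/4)$ for each $\xi$. They are non-decreasing in $\xi$ with values in $[0,2]$, and the limit increases continuously from $0$ to $2$. The convergence is therefore uniform in $\xi$. ∎

## 6 Total variation bound for the general SDE

In this section $(\mathcal H_a)$, $(\mathcal H_\sigma)$ and $(\mathcal H_L)$ hold, $C$ depends only on $\Lambda$, and
$$\tau=T-S,\qquad s=\int_S^Ta(t)^2dt\le a(0)^2\tau.$$

### 6.1 Preliminary lemmas

The first lemma iterates the freezing argument of [FP10].

**Lemma 6.1.** *If $X$ solves (2.2) from $X_S=y$, then*
$$d_{TV}(X_T,\mathcal G_{S,T}(y))\le\frac C{a(T)}\Big(\int_S^T|b(t,y)|^2dt+Ld\tau\,a(S)^2\Big)^{1/2}.$$

*Proof.* We may assume $L\tau\le1/4$, as the bound is otherwise trivial. Let $\mathcal I=\mathbb E\int_S^T|b(t,X_t)|^2dt$. Since $\mathbb E|X_t-y|^2\le2\tau\mathcal I+2\Lambda^2d\tau a(S)^2$, we have
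$$\mathcal I\le2\int_S^T|b(t,y)|^2dt+4L^2\tau^2\big(\mathcal I+\Lambda^2d\,a(S)^2\big).$$
By (F2), removing the drift costs at most $\Lambda\mathcal I^{1/2}/a(T)$, which is of the required size.

After a deterministic time change, it remains to study $N_s$, where $dN_t=\sigma(N_t)dW_t$ and $N_0=y$. Let
$$s_j=(1-2^{-j})s,\qquad N^{(j)}=N_{s_j}+\sigma(N_{s_j})(W_s-W_{s_j}).$$
Then $N^{(0)}\sim\mathcal G_{S,T}(y)$ and $N^{(j)}\to N_s$.

Given the past up to $s_{j+1}$, both $N^{(j)}$ and $N^{(j+1)}$ are Gaussian. Their means differ by $\int_{s_j}^{s_{j+1}}(\sigma(N_t)-\sigma(N_{s_j}))dW_t$. For $t\in[s_j,s_{j+1}]$,
$$\mathbb E\|\sigma(N_t)-\sigma(N_{s_j})\|_{HS}^2\le\Lambda^2Ld\tau2^{-j}.$$
As $s-s_{j+1}=s_{j+1}-s_j$, (F1) gives $d_{TV}(N^{(j)},N^{(j+1)})\le C\sqrt{Ld\tau2^{-j}}$. We sum over $j$ and use lower semicontinuity. ∎

**Lemma 6.2.** *If $Y$ satisfies (2.4) from $Y_S=y$, with $\delta\le1/(2\Lambda)$, then*
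$$d_{TV}(Y_T,\mathcal G_{S,T}(y))\le C\Big(\delta\sqrt{\log2d}+\frac{Ld\tau}{\delta^2}+\mathcal J^{1/2}\Big),\qquad\mathcal J:=\mathbb E\int_S^T\frac{|\beta_t|^2}{a(t)^2}dt.$$

*Proof.* We may assume $\mathcal J\le1$. Note that $\|\tilde\sigma\|$ and $\|\tilde\sigma^{-1}\|$ are at most $2\Lambda$. Let $\mathbf B$ be the ball of centre $y$ and radius $\delta a(0)/\sqrt L$, or $\mathbb R^d$ if $L=0$. Let $\hat\sigma$ be equal to $\tilde\sigma$ on $\mathbf B$ and to $\sigma(y)$ elsewhere. Then $\|\hat\sigma-\sigma(y)\|_{HS}\le2\delta$ everywhere.

Let $T'\le T$ be the first time at which $Y$ leaves $\mathbf B$ or $\int_S^\cdot|\beta|^2/a^2$ reaches $1$. By (F2), there is a probability $\mathbb Q$ under which $Y$ has no drift on $[S,T']$, with $d_{TV}(\mathbb P,\mathbb Q)\le C\mathcal J^{1/2}$. The inequalities of Markov and Doob give
$$\mathbb Q(T'<T)\le\mathcal J+d_{TV}(\mathbb P,\mathbb Q)+CLd\tau/\delta^2.$$

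By (F3), under $\mathbb Q$ the stopped process can be continued into a solution of $d\hat Y_t=a(t)\hat\sigma(\hat Y_t)dW_t$. In the clock $s^{-1}\int_S^ta^2$, the process $s^{-1/2}\sigma(y)^{-1}(\hat Y-y)$ satisfies (2.1) up to time $1$, with $2\Lambda\delta$ in place of $\delta$. It can be continued beyond that time by (F3). Theorem 2.1(a) concludes the proof. ∎

### 6.2 Proof of Theorem 2.2(a)

We may assume $\delta\le1/(2\Lambda)$, as (2.5) is otherwise trivial. Take
$$\tau=\min\Big(T,\frac{\delta^3}{B+Ld\varrho^2}\Big),\qquad S=T-\tau.$$

• We condition on the past up to $S$ and compare both $Y_T$ and $Y_T^S$ with $\mathcal G_{S,T}(Y_S)$. Lemmas 6.1 and 6.2 and Jensen's inequality give
$$d_{TV}(Y_T,Y_T^S)\le C\Big(\delta\sqrt{\log2d}+\frac{Ld\tau}{\delta^2}+\sqrt{\tau(B+Ld\varrho^2)}\Big)\le C\delta\sqrt{\log2d}.$$

• Proposition 3.2, without jumps, gives
$$d_{TV}(X_T,Y_T^S)^2\le C\int_0^T\frac{\mathbb E|\beta_t-b(t,Y_t)|^2}{a(t)^2}dt+C\delta^2\Big(KT+\log\varrho+\log\frac T\tau\Big).$$

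• **Conclusion.** With $z=T(B+L)/\delta^3$, we have $T/\tau\le1+d\varrho^2z\le(2d\varrho+z)^3$. Adding the two bounds yields (2.5). ∎

Parts (b) and (c) are proved in the Appendix.

## 7 Total variation bound for the Euler-Maruyama scheme

We prove Theorem 2.3. Let $T=\Gamma_n$ and $S=\Gamma_{n-1}$. For $p<k\le n$ and $t\in[\Gamma_{k-1},\Gamma_k)$, set $J_k=\gamma_k\zeta_k(\bar Y_{k-1})$ and
$$Y_t=\bar Y_{k-1}+J_k+(t-\Gamma_{k-1})b(\Gamma_{k-1},\bar Y_{k-1})+a(\Gamma_{k-1})\sigma(\bar Y_{k-1})(W_t-W_{\Gamma_{k-1}}).$$
The gradient noise is thus a centred jump at the beginning of each step, and $Y_{\Gamma_k-}=\bar Y_k$.

• This process has the form required by Proposition 3.2, with time origin $\Gamma_p$ and
$$\beta_t=b(\Gamma_{k-1},\bar Y_{k-1}),\qquad\Sigma_t=\frac{a(\Gamma_{k-1})}{a(t)}\sigma(\bar Y_{k-1}).$$
We have $a(\Gamma_{k-1})/a(t)=1+O(\gamma_k)$ and $\mathbb E|Y_t-\bar Y_{k-1}|^2\le Cd\gamma_k$. Hence
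$$\mathbb E|\beta_t-b(t,Y_t)|^2+\mathbb E\|\Sigma_t-\sigma(Y_t)\|_{HS}^2\le Cd\gamma_k,\qquad\mathbb E|J_k|^2\le Cd\gamma_k^2.$$
Moreover $w(t)\le C+2/(T-t)$, and $T-\Gamma_{k-1}\le3(T-\Gamma_k)$ for $k<n$. Therefore $d_{TV}(X_T^{(p)},Y_T^S)^2$ is bounded by the right-hand side of (2.6).

• We now condition on the past up to $S$, including $J_n$. We compare $\mathcal G_{S,T}(Y_S)$ with $Y_T^S$ by Lemma 6.1, and with the Gaussian vector $\bar Y_n$ by (F1). Since $Y_S=\bar Y_{n-1}+J_n$, taking expectations gives
$$d_{TV}(\bar Y_n,Y_T^S)\le C\sqrt{d\gamma_n}/a(\Gamma_n).$$
The square of this quantity is bounded by the term $k=n$ of (2.6). This proves (2.6).

• Let $\gamma_k=\gamma_1k^{-\eta}$. As $a(\Gamma_k)^{-2}\le C\log k$ for $k\ge2$, we have
$$\sum_{k>p}\gamma_k^2a(\Gamma_k)^{-2}\le Cp^{1-2\eta}\log p.$$
This also controls the terms of (2.6) with $\Gamma_n-\Gamma_{k-1}\ge1$. The other terms have $k\ge cn$, hence $\gamma_k\le C\gamma_n$. Since $\Gamma_n-\Gamma_{k-1}\ge(n-k+1)\gamma_n$, they contribute to the sum at most $C\gamma_n\log^2n\le Cp^{1-2\eta}\log^2p$. This proves (2.7). ∎

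## Appendix A

Both proofs use the Cauchy–Schwarz inequality in the form
$$|\pi_1(f)-\pi_2(f)|^2\le d_{TV}(\pi_1,\pi_2)\big(\pi_1(f^2)+\pi_2(f^2)\big). \tag{A.1}$$

### A.1 Proof of Theorem 2.2(b)

Here the second coordinate, $t+aW^2_t$, is the clock. Let $N=\lfloor\log(1/a)/\log16\rfloor$, so that $4^N\le a^{-1/2}$ and $\delta^2N\asymp1$. For $1\le j\le N$, let $\omega_j=2^j$ and $\lambda_j=\omega_j^2/2$. For $r\ge0$, set
$$G(r,y)=\sum_je^{-\lambda_jr}\cos(\omega_jy),\qquad H=\tfrac12\partial_y^2G.$$
For $r\in\mathbb R$, let $h(r,y)=c_0r_+H(r_+,y)$, where the universal constant $c_0>0$ is chosen so that $|h|\le1$. This function is $C4^N$-Lipschitz in $r$. We take
$$\tilde\sigma(x)=\operatorname{diag}\big(\sqrt{1+\delta h(1-x_2,x_1/a)},\ 1\big).$$
Let $y_t=Y_t^1/a$. By Itô's formula,
$$G(0,y_1)=G(1,0)+\mathcal M+\delta\int_0^1h(1-t-aW_t^2,y_t)H(1-t,y_t)\,dt,$$
where $\mathcal M$ is centred and $\mathbb E\mathcal M^2\le2\sum_{j,k}\omega_j\omega_k/(\lambda_j+\lambda_k)\le CN$. Since $\int_0^1\sup_y|H(r,y)|dr\le N$, we get $\mathbb EG(0,y_1)^2\le CN$. The same bound holds for the reference process, for which the mean is $G(1,0)$.

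Removing $aW_t^2$ changes the expectation of the integral by at most $Ca4^NN=o(N)$. By (5.2),
$$\mathbb E[\cos(\omega_jy_t)\cos(\omega_ky_t)]\ge\tfrac12\mathbf 1_{j=k}-\delta.$$
So for small $a$,
$$\int_0^1r\,\mathbb EH(r,y_{1-r})^2dr\ge\frac12\sum_j\int_0^1r\lambda_j^2e^{-2\lambda_jr}dr-\delta\sum_{j,k}\frac{\lambda_j\lambda_k}{(\lambda_j+\lambda_k)^2}\ge cN.$$
The two means therefore differ by at least $c\delta N$, and (A.1) gives $d_{TV}(X_1,Y_1)\ge c\delta^2N\ge c$. ∎

With $1-t$ in place of $1-x_2$, the same computation gives one-dimensional time-dependent coefficients, arbitrarily close to $1$, for which the distance to Brownian motion at time $1$ stays above $c$.

### A.2 Proof of Theorem 2.2(c)

Let $h(x)=\int_0^xe^{-2\sin u}du$, so that $h(X)$ is a martingale with $\mathbb Eh(X_T)^2\le CT$. Take $\tilde\sigma=(1+\delta\operatorname{sign}h'')^{1/2}$. Then $h(Y)$ has drift $\frac\delta2|h''(Y)|$, which lies between $c\delta\cos^2Y$ and $C\delta$. In particular $\mathbb Eh(Y_T)^2\le CT$.

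For $\delta\le1/2$, the drift of the bounded process $\cos^2Y$ is at least $\frac12-C\cos^2Y$. Hence $\mathbb E\int_0^T\cos^2Y_t\,dt\ge cT$ for large $T$. It follows that $\mathbb Eh(Y_T)\ge c\sqrt T$, while $\mathbb Eh(X_T)=0$. We conclude by (A.1). ∎

## References

[AC24] J. M. Altschuler and S. Chewi. Shifted composition III: local error framework for KL divergence. arXiv:2412.17997, 2024.

[Ang90] S. B. Angenent. Nonlinear analytic semiflows. *Proc. Roy. Soc. Edinburgh Sect. A*, 115, 1990.

[BCP20] V. Bally, L. Caramellino and G. Poly. Regularization lemmas and convergence in total variation. *Electron. J. Probab.*, 25, 2020.

[BP21] P. Bras and G. Pagès. Convergence of Langevin-Simulated Annealing algorithms with multiplicative noise. arXiv:2109.11669, 2021.

[BP22] P. Bras and G. Pagès. Convergence of Langevin-Simulated Annealing algorithms with multiplicative noise II: Total Variation. arXiv:2205.15039, 2022.

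[BPP22] P. Bras, G. Pagès and F. Panloup. Total variation distance between two diffusions in small time with unbounded drift: application to the Euler-Maruyama scheme. *Electron. J. Probab.*, 27, 2022.

[BRS16] V. I. Bogachev, M. Röckner and S. V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *J. Funct. Anal.*, 271, 2016.

[Cor56] H. O. Cordes. Über die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen. *Math. Ann.*, 131, 1956.

[DMR18] L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

[EMZ20] R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 48, 2020.

[FK81] E. B. Fabes and C. E. Kenig. Examples of singular parabolic measures and singular transition probability densities. *Duke Math. J.*, 48, 1981.

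[FP10] N. Fournier and J. Printems. Absolute continuity for some one-dimensional processes. *Bernoulli*, 16, 2010.

[KKM17] V. Konakov, A. Kozhina and S. Menozzi. Stability of densities for perturbed diffusions and Markov chains. *ESAIM Probab. Stat.*, 21, 2017.

[KKM26] V. Konakov, D. Kucher and E. Mammen. Strong invariance principles for diffusions, Markov chains and their perturbations. arXiv:2606.11142, 2026.

[Kry73] N. V. Krylov. On the selection of a Markov process from a system of processes and the construction of quasi-diffusion processes. *Math. USSR Izv.*, 7, 1973.

[RW23] P. Ren and F.-Y. Wang. Bi-coupling method and applications. arXiv:2302.13500, 2023.

[SV79] D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

[Tol99] N. A. Tolmachev. On the smoothness and singularity of invariant measures and transition probabilities of infinite-dimensional diffusions. *Theory Probab. Appl.*, 43, 1999.

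[Wan11] F.-Y. Wang. Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. *Ann. Probab.*, 39, 2011.
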